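# A Tight Spectral Bound for Characteristic-Zero Linear Coding in Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret policies for bipartite caching networks compete with placements that encode each file separately with an MDS code. We study how many more hits are possible when caches store combinations of different files. For every network of equal caches, every request sequence and any file length, we prove that linear codes in characteristic zero gain at most a factor $6+3\max\{\lambda_2,0\}+6\sqrt{\lambda_1}$. Here $\lambda_1,\lambda_2$ are the top eigenvalues of the matrix that counts the user locations shared by two caches. The bound also covers XOR codes with peeling decoders. It is tight on almost all large networks with $d\ge2$ caches per location and $\Delta$ locations per cache: for fixed $d$, a large library and long files, the gain is $\Theta(\sqrt\Delta)$. On these networks, Shannon inequalities cannot prove a bound below $\Delta/(2d)$. For balanced requests on sufficiently good regular expanders without 4-cycles, we determine the best hit ratio of such codes within a constant factor, and we give an online policy that attains this order. The assumption on the characteristic cannot be dropped, as there are networks where a code in characteristic two exceeds our bound by a polynomial factor.

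## I. Introduction

In a femtocaching network, a user collects coded chunks of a file from nearby caches and obtains the remainder from the macro base station (MBS) [2]. Paschos, Destounis and Iosifidis [1] showed that such a network can learn what to store. On any request sequence, their Bipartite Supergradient Caching Algorithm (BSCA) asymptotically matches the best static placement. Both the policy and its benchmark, however, encode each file on its own with a maximum distance separable (MDS) code. Here we ask *how much a network loses by never mixing files*. For linear codes in characteristic zero, we show that *this loss is controlled by the spectrum of the network*.

### A. Motivation

Mixing files can help a great deal. Place a cache of size one at every vertex $a\in\{0,1\}^\Delta$ of a hypercube, and let each edge in direction $n$ be a location that requests file $W_n$. If cache $a$ stores $\sum_n a_nW_n$, as in the Hadamard code, every request is a hit. Under an MDS placement, a stored chunk is useful to only one location, and the hit ratio is at most $2/\Delta$.

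This gain of $\Delta/2$ is within a factor two of the most that a regular network with $\Delta$ locations per cache allows. But the hypercube was built to fit the code, whereas an operator has to work with a given topology. The relevant question is therefore *how large the gain can be on a given network, and on a typical one*.

The usual converse tools do not answer it. Cut-set and entropy arguments cannot exclude a gain of order $\Delta$ on a sparse random network (Sec. VII-B). Counting the possible codes does not help either, since files can be split into arbitrarily many chunks.

### B. Methodology and Contributions

We view the cache contents as subspaces. We remove a small common part and choose an inner product in which the rest are evenly spread. A location can then learn about a file in only two ways: one of its caches is correlated with the file, or two of its caches are correlated with each other. An MDS placement can imitate the first effect, and the spectrum limits the second. Our contributions, for equal caches and the hit utility, are as follows.

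- *Spectral bound*: On every network, each linear code in characteristic zero is dominated, request by request, by one MDS placement up to a factor $O(1+\max\{\lambda_2,0\}+\sqrt{\lambda_1})$. The factor does not depend on the library, the cache size or the file length. Hence BSCA competes with all such codes within this factor.

- *Gain of almost all networks*: On random regular networks with a fixed number $d\ge2$ of caches per location, a large library and long files, the gain of these codes is $\Theta(\sqrt\Delta)$. To our knowledge, no upper bound better than $O(\Delta)$ was known. We prove that Shannon inequalities cannot give one.

- *Square-root law and online policy*: Consider a sufficiently good regular expander without 4-cycles, with caches of size $C$ and balanced requests for $m$ out of $N$ files per location. The best hit ratio of these codes is, up to constants, the larger of the MDS hit ratio and $\min\{1,dC/\sqrt{Nm}\}$. A gradient policy attains this order without knowing the requests, if files are long and updates are free.

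- *Role of the field*: The spectral bound fails by a polynomial factor in characteristic two on certain algebraic networks. We do not settle whether it holds for all codes on random networks.

### C. Paper Organization

Section II reviews related work, Section III gives the model, and Section IV states the problem. Section V proves the spectral bound. Section VI presents the online policy, and Section VII treats random networks. Section VIII discusses the scope of the model, and Section IX concludes.

## II. Background and Related Work

### A. Online Caching Networks

The policy of [1] builds on online gradient ascent [3]. Later work obtained regret lower bounds and uncoded policies for networks [4], [5], mirror descent policies [6], and faster implementations [7]. All of these compare with uncoded or per-file coded placements. *We bound the distance between such a benchmark and one that mixes files.*

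### B. Coding Across Files

With two caches per location and fixed demands, our placement problem is that of storage over graphs. Li and Sun [8] characterize the graphs that support the two highest rates and give conditions for the third. The problem also contains locally decodable codes (LDCs) [9]. Sun and Jafar [10] find the best symbol rate of smooth LDCs when the topology can be chosen freely. Braverman and He [11] use LDCs to build graphs with a multicast coding gap. The converses of [8]–[10] are entropy arguments. The exponential bound for two-query LDCs [12] weakens exponentially with the symbol length, so it says nothing about long files.

Our placement in Sec. VI-A is an application of the coded multicast of Maddah-Ali and Niesen [13], with chunks indexed in the style of [14]: each cache stores the multicast message that would serve its neighbors. *The main novelty is the converse, which shows that this use of coding is order-optimal within our class on typical networks.*

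### C. Analytic Bounds on Dimension

The change of inner product is due to Barthe [15] and Forster [16], and Dvir and Hu [17] use a version for subspaces. Dvir, Saraf and Wigderson [18] combine it with the fact that a dependent triple contains a correlated pair, in order to bound locally correctable codes over the reals. We borrow both ideas. Lubotzky and Zelmanov [19] derive dimension bounds from a spectral gap, also in characteristic zero. Our additions are to balance the files and the caches together, and to extract a feasible caching policy from the resulting projections. Polynomial separations between fields are known for other network coding problems [20].

## III. System Model

**Network Connectivity.** There is a set $\mathcal J$ of $J\ge2$ caches and a set $\mathcal I$ of $I$ user locations. Location $i$ reaches the MBS and a nonempty set $\mathcal J_i\subseteq\mathcal J$. We write $d=\min_i|\mathcal J_i|$ and $\deg=\max_i|\mathcal J_i|$. The *overlap matrix* $A$ has zero diagonal and entries
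$$A_{jj'}=|\{i: j,j'\in\mathcal J_i\}|,\qquad j\ne j'.$$
Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_J$, and $z^+$ denotes $\max\{z,0\}$.

The network is *$(d,\Delta)$-regular* if every location reaches $d$ caches and every cache serves $\Delta$ locations. Then $dI=\Delta J$ and $\lambda_1=(d-1)\Delta$. It is *4-cycle-free* if all entries of $A$ are at most one.

**File Requests.** The library has $N$ files of unit size. In slot $t=1,\dots,T$, file $n_t$ is requested at location $i_t$. The sequence is arbitrary, and $\nu^{n,i}$ counts the requests for $n$ at $i$. A policy chooses the placement of slot $t$ before seeing its request. As in the basic model of [1], changing the placement is free.

**Caching.** Each cache holds $C$ files' worth of data, where $C$ is a positive integer. Each file consists of $F$ chunks, which are elements of a field. Let $V_n$ be the $F$-dimensional space of linear forms in the chunks of file $n$, and let $V=\bigoplus_nV_n$.

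**Definition 1.** A *linear code* is a family of subspaces $Z_j\subseteq V$, $j\in\mathcal J$, with $\dim Z_j\le CF$. Cache $j$ stores the values of a basis of $Z_j$.

We place no bound on $F$.

## IV. Problem Statement & Formulation

### A. Cache Utility

Location $i$ can evaluate every form in $Z_{(i)}=\sum_{j\in\mathcal J_i}Z_j$. To complete file $n$, it needs exactly $F-\dim(Z_{(i)}\cap V_n)$ further forms from the MBS. The utility of the request is therefore the fractional hit
$$u^{n,i}=\dim(Z_{(i)}\cap V_n)/F .$$
Transmissions from caches are not charged. Each cache needs to send at most $F$ symbols, namely its summand of each basis vector of $Z_{(i)}\cap V_n$.

The placements of [1], [2] are the special case in which cache $j$ stores a fraction $y^{n,j}$ of generic combinations of file $n$ alone. They are indexed by
$$\mathcal Y=\Big\{y\in[0,1]^{N\times J}:\ \sum_ny^{n,j}\le C\ \ \forall j\Big\},$$
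and their utility is $f^{n,i}(y)=\min\{1,\sum_{j\in\mathcal J_i}y^{n,j}\}$.

### B. Problem Formulation

We compare the two hindsight benchmarks
$$\mathrm{OPT}_{\rm MDS}=\max_{y\in\mathcal Y}\sum_{n,i}\nu^{n,i}f^{n,i}(y),\qquad \mathrm{OPT}_{\rm lin}=\sup\sum_{n,i}\nu^{n,i}u^{n,i},$$
where the supremum is over all $F$ and all linear codes over $\mathbb C$.

> **Coding Gain Problem.** Given a network, a library size and a cache size, determine
> $$G=\sup\ \mathrm{OPT}_{\rm lin}/\mathrm{OPT}_{\rm MDS},$$
> where the supremum is over all request sequences.

On a $(d,\Delta)$-regular network we have $G\le\Delta$. Indeed, $\sum_nu^{n,i}\le dC$, so caches of size $\Delta C$ can store an MDS share $u^{n,i}/d$ for every file and every adjacent location.

### C. Problem Properties

The field $\mathbb C$ is a device for the analysis, and the benchmark covers many digital codes. In an *XOR code*, every stored symbol is a sum of chunks. A *peeling decoder* repeatedly solves a stored sum that has a single unknown term.

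**Lemma 1.** *In each of the following cases, the utility vector of a code is attained or exceeded by a linear code over $\mathbb C$:*

*(i) the code is linear over a field of characteristic zero;*

*(ii) it is linear over a field of characteristic larger than some $p_0$, which depends on the network, $N$, $C$ and $F$;*

*(iii) it is an XOR code, and its utility counts the chunks recovered by peeling.*

*Proof:* Dimensions do not change under field extension, so we may take the field algebraically closed. For fixed $F$ there are finitely many utility vectors, and the attainability of each is a first-order sentence about the field. By the Lefschetz principle [21], such a sentence has the same truth value in $\mathbb C$ as in every algebraically closed field of characteristic zero or of sufficiently large characteristic. This gives (i) and (ii). For (iii), the same sums and the same peeling steps work over $\mathbb C$. ∎

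In particular, the benchmark includes every construction that works, with the same $F$, in infinitely many characteristics.

## V. The Spectral Bound

We first choose the inner product, then decompose an arbitrary code, and finally turn the decomposition into an MDS placement.

### A. Choosing the Inner Product

The following is a variant of the scaling theorems of [15]–[17]. We prove the form that we need.

**Lemma 2.** *Let $X_1,\dots,X_L$ be subspaces of $\mathbb C^D$ with weights $w_a\ge0$, and suppose that*
$$\sum_aw_a\dim(X_a\cap Y)\le2\dim Y\quad\text{for every subspace }Y.\tag{1}$$
*Then there is a Hermitian inner product whose orthogonal projections $P_a$ onto $X_a$ satisfy $\sum_aw_aP_a\preceq3\,\mathrm{Id}$.*

*Proof:* Let the columns of $E_a$ be a basis of $X_a$. On the Hermitian matrices $0\prec H\preceq\mathrm{Id}$, define
$$\Psi(H)=\sum_aw_a\log\det(E_a^*HE_a)-3\log\det H .$$

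We first show that $\Psi$ attains its infimum. Take a minimizing sequence, and write the eigenvalues of its members as $e^{-\tau_1},\dots,e^{-\tau_D}$ with $\tau_1\ge\dots\ge\tau_D\ge0$. Pass to a subsequence along which the corresponding orthonormal eigenbases converge to a basis $v_1,\dots,v_D$. Put $Y_r=\mathrm{span}(v_1,\dots,v_r)$ and
$$\mathcal B_a=\{r:\ \dim(X_a\cap Y_r)>\dim(X_a\cap Y_{r-1})\}.$$

The space $X_a$ has a basis with one vector in $Y_r\setminus Y_{r-1}$ for each $r\in\mathcal B_a$. By triangularity, the square matrix with rows $v_r^*E_a$, $r\in\mathcal B_a$, is nonsingular. The corresponding minor is therefore eventually bounded away from zero along the subsequence. Keeping only this term in the Cauchy–Binet formula gives
$$\log\det(E_a^*HE_a)\ge-\sum_{r\in\mathcal B_a}\tau_r-O(1).$$

Let $c_r=\sum_{a:\,r\in\mathcal B_a}w_a$. Applying (1) to $Y_r$ gives $c_1+\dots+c_r\le2r$. Summation by parts then gives $\sum_rc_r\tau_r\le2\sum_r\tau_r$, and hence $\Psi(H)\ge\sum_r\tau_r-O(1)$. So the $\tau_r$ stay bounded, and a further subsequence converges to a positive definite minimizer $H$.

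We use the inner product $\langle v,v'\rangle=v^*Hv'$. For a unit vector $v$ and $0\le s<1$, the matrix $H_s=H-sHvv^*H$ is feasible. The determinant formula for a rank-one update gives
$$\Psi(H_s)-\Psi(H)=\sum_aw_a\log\big(1-s\langle v,P_av\rangle\big)-3\log(1-s).$$
The derivative at $s=0$ must be nonnegative, so $\sum_aw_a\langle v,P_av\rangle\le3$. ∎

### B. Decomposition of a Linear Code

For $\lambda\ge0$, define the spectral mass above $\lambda$ as
$$b(\lambda)=\sum_r(\lambda_r-\lambda)^+ .$$
We show that any code is dominated by three resources that do not mix files: a cache $q$ shared by everyone, an MDS placement $y$, and a private cache $x$ at each location.

> **Theorem 1 (Decomposition).** *Consider any network, any linear code over $\mathbb C$, and any $\lambda\ge0$ and $\rho>0$. There are nonnegative numbers $q^n$, $y^{n,j}$, $x^{n,i}$ such that*
> $$u^{n,i}\le q^n+\sum_{j\in\mathcal J_i}y^{n,j}+x^{n,i}\qquad\forall n,i,\tag{2}$$
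> $$\sum_nq^n\le\rho\,b(\lambda)\,C,\qquad\sum_ny^{n,j}\le6C\quad\forall j,\tag{3}$$
> $$\sum_{i:\,\mathcal J_i\subseteq\mathcal S}\ \sum_nx^{n,i}\le\Big(3\lambda+\frac9\rho\Big)C\,|\mathcal S|\qquad\forall\mathcal S\subseteq\mathcal J.\tag{4}$$

*Proof:* Let $B$ be the positive part of the symmetric matrix $A-\lambda\,\mathrm{Id}$. Then $B\succeq0$, $\operatorname{tr}B=b(\lambda)$ and $A\preceq\lambda\,\mathrm{Id}+B$. Set $w_j=\rho B_{jj}$.

*The shared cache.* For a subspace $Y\subseteq V$, let
$$\phi(Y)=\sum_jw_j\dim(Z_j\cap Y)+\sum_n\dim(V_n\cap Y)-2\dim Y .$$
This function takes finitely many values. Let $Q$ maximize it, and put $q^n=\dim(V_n\cap Q)/F$. The spaces $V_n$ are independent, so $F\sum_nq^n\le\dim Q$. Together with $\phi(Q)\ge\phi(0)=0$, this gives
$$F\sum_nq^n\le\dim Q\le\sum_jw_j\dim(Z_j\cap Q)\le\rho\,b(\lambda)\,CF,$$
which is the first part of (3).

*The projections.* Write $\bar X$ for the image of a subspace $X$ in $V/Q$. If $Y\supseteq Q$, then $(X+Q)\cap Y=(X\cap Y)+Q$, and therefore
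$$\dim(\bar X\cap\bar Y)=\dim(X\cap Y)-\dim(X\cap Q).$$
Thus $\phi(Y)\le\phi(Q)$ is exactly condition (1) in $V/Q$, for the spaces $\bar Z_j$ with weights $w_j$ together with the spaces $\bar V_n$ with weight one. By Lemma 2, there is an inner product whose projections $P_j$ onto $\bar Z_j$ and $\Pi_n$ onto $\bar V_n$ satisfy
$$\sum_jw_jP_j+\sum_n\Pi_n\preceq3\,\mathrm{Id}.\tag{5}$$

*The MDS placement and the private caches.* Let $R_i$ be the orthogonal projection onto $\bar Z_{(i)}$, and let $S_i=\sum_{j\in\mathcal J_i}P_j$. The image of $Z_{(i)}\cap V_n$ has dimension at least $F(u^{n,i}-q^n)$. The positive semidefinite operator $\Pi_nR_i\Pi_n$ is the identity on this image, so
$$F(u^{n,i}-q^n)\le\operatorname{tr}(\Pi_nR_i).$$
Since $R_iS_i=S_iR_i=S_i$, we have
$$R_i=2S_i+(R_i-S_i)^2-S_i^2\preceq2S_i+(R_i-S_i)^2 .$$
Hence (2) holds with the nonnegative numbers
$$y^{n,j}=\frac2F\operatorname{tr}(\Pi_nP_j),\qquad x^{n,i}=\frac1F\operatorname{tr}\big(\Pi_n(R_i-S_i)^2\big).$$
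By (5), $\sum_ny^{n,j}\le6\operatorname{tr}(P_j)/F\le6C$, which completes (3).

*The size of the private caches.* Put $K_{jj'}=\operatorname{tr}(P_jP_{j'})/F$. The matrix $K$ is a Gram matrix, so it is positive semidefinite. Its entries are nonnegative, and by (5),
$$K_{jj}\le C,\qquad\sum_{j'}B_{j'j'}K_{jj'}\le3C/\rho .\tag{6}$$
We have $\operatorname{tr}R_i\le\operatorname{tr}S_i$, because the dimension of a sum is at most the sum of the dimensions. It follows that
$$\operatorname{tr}(R_i-S_i)^2\le\operatorname{tr}S_i^2-\operatorname{tr}S_i=F\sum_{j\ne j'\in\mathcal J_i}K_{jj'},$$
where the sum is over ordered pairs. Using (5) once more, the left side of (4) is at most $3\sum_{j,j'\in\mathcal S}A_{jj'}K_{jj'}$.

The restriction of $K$ to $\mathcal S$ is positive semidefinite, so $A\preceq\lambda\,\mathrm{Id}+B$ gives
$$\sum_{j,j'\in\mathcal S}A_{jj'}K_{jj'}\le\lambda\sum_{j\in\mathcal S}K_{jj}+\sum_{j,j'\in\mathcal S}B_{jj'}K_{jj'} .$$
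Since $B\succeq0$, we have $B_{jj'}\le(B_{jj}+B_{j'j'})/2$. As $K$ is symmetric and nonnegative, the last sum is at most $\sum_{j\in\mathcal S}\sum_{j'}B_{j'j'}K_{jj'}$. By (6), the right side is at most $(\lambda+3/\rho)C|\mathcal S|$, which proves (4). ∎

The parameter $\rho$ trades a larger shared cache for smaller private ones. Balancing the two produces the square roots below.

### C. Performance of MDS Placements and BSCA

> **Theorem 2 (Spectral Bound).** *For any network of equal caches, let*
> $$\Gamma=\min_{\lambda\ge0}\Big\{6+3\lambda+6\sqrt{b(\lambda)/d}\Big\}.$$
> *For every linear code over $\mathbb C$ there is $\hat y\in\mathcal Y$ with $u^{n,i}\le\Gamma f^{n,i}(\hat y)$ for all $n,i$. Consequently,*
> $$G\le\Gamma\le6+3\lambda_2^++6\sqrt{\lambda_1/d}.$$

*Proof:* Apply Theorem 1. We wish to split the load $\sum_nx^{n,i}$ of each location among its caches, so that no cache receives more than $(3\lambda+9/\rho)C$. Inequality (4) is Hall's condition for this transportation problem. By the max-flow min-cut theorem, suitable fractions $\alpha_{ij}\ge0$ exist, supported on $j\in\mathcal J_i$ and with $\sum_j\alpha_{ij}=1$. Define
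$$\tilde y^{n,j}=\frac{q^n}d+y^{n,j}+\sum_i\alpha_{ij}x^{n,i}.$$
Every location reaches at least $d$ caches, so (2) gives $\sum_{j\in\mathcal J_i}\tilde y^{n,j}\ge u^{n,i}$. By (3),
$$\sum_n\tilde y^{n,j}\le\Gamma'C,\qquad\Gamma'=6+3\lambda+\frac{\rho\,b(\lambda)}d+\frac9\rho .$$
Thus $\hat y=\min\{1,\tilde y/\Gamma'\}$ lies in $\mathcal Y$ and satisfies $f^{n,i}(\hat y)\ge u^{n,i}/\Gamma'$. The infimum of $\Gamma'$ over $\lambda$ and $\rho$ is $\Gamma$, and $\mathcal Y$ is compact, so the first claim follows. For the last inequality take $\lambda=\lambda_2^+$, for which $b(\lambda)\le\lambda_1$. ∎

With unit utilities, [1, Theorem 1] states that BSCA collects at least $\mathrm{OPT}_{\rm MDS}-\sqrt{2\deg JCT}$ on every request sequence. This gives the following guarantee.

> **Corollary 1.** *On every network of equal caches and every request sequence, BSCA collects utility at least $\mathrm{OPT}_{\rm lin}/\Gamma-\sqrt{2\deg JCT}$.*

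The hypercube has $\lambda_2=\Delta-2$ and gain at least $\Delta/2$, so the linear dependence on $\lambda_2$ cannot be improved. We show in Sec. VII that the bound is also tight at the other extreme, where $\lambda_2$ is of order $\sqrt\Delta$.

## VI. Coded Gradient Caching Algorithm

In this section the network is 4-cycle-free, and every location reaches exactly $d\ge2$ caches. We begin with the placement and then learn it online.

### A. Coded Placement

For an integer $M\ge1$, define the polytope
$$\mathcal U_M=\Big\{u\in[0,1]^{N\times I}:\ \frac1M\sum_n\max_iu^{n,i}+\frac{2M}{d^2}\max_i\sum_nu^{n,i}\le C\Big\}.$$
Its two terms mirror the shared and the private caches of Theorem 1.

**Lemma 3.** *Every rational $u\in\mathcal U_M$ is attained or exceeded by an XOR code with a peeling decoder.*

*Proof:* Choose $D$ so that every $Du^{n,i}$ is an integer multiple of $d(d-1)$. Split each file into $D$ packets, and let location $i$ want the first $Du^{n,i}$ packets of file $n$. In total, $D\sum_n\max_iu^{n,i}$ packets are wanted.

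Divide the packets wanted by $i$ equally among the $d(d-1)$ ordered pairs of its caches. A pair $(j,j')$ belongs to at most one location. After padding with zero packets, every ordered pair of distinct caches therefore has a list $W_{j,j',1},\dots,W_{j,j',L}$, where
$$L=\frac D{d(d-1)}\max_i\sum_nu^{n,i}.$$

Split each packet into chunks indexed by $h\in\mathbb Z_M^J$, and let $e_j$ be the unit vectors. Cache $j$ stores the chunks with $h_j=0$ of every wanted packet. For every $l\le L$, every $s\in\mathbb Z_M\setminus\{0\}$ and every $h$, it also stores
$$\sum_{j'\ne j}W_{j,j',l}[h+se_{j'}].\tag{7}$$
The storage used is $\frac1M\sum_n\max_iu^{n,i}+(M-1)L/D$. This is at most $C$, because $d(d-1)\ge d^2/2$.

Consider the location that reaches $j$ and $j'$, and take any $h$ with $h_{j'}=0$. In (7), every term other than that of $j'$ has an index whose $j'$-coordinate is zero, so cache $j'$ stores it. The location thus recovers $W_{j,j',l}[h+se_{j'}]$. As $h$ and $s$ vary, these are all the chunks of $W_{j,j',l}$ that cache $j'$ lacks. ∎

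We record a special case. Suppose that each location has a list of at most $m$ files, drawn from a set of $N'\ge m$ files. Let $M$ be the largest power of two not exceeding $\sigma=d\sqrt{N'/m}$. Since $1\le\sigma/M\le2$,
$$\frac{N'}M+\frac{2Mm}{d^2}=\frac{\sqrt{N'm}}d\Big(\frac\sigma M+\frac{2M}\sigma\Big)\le\frac{3\sqrt{N'm}}d .$$
Hence $\mathcal U_M$ contains the vector that gives every location, for each file on its list, the utility
$$\min\big\{1,\ dC/(3\sqrt{N'm})\big\}.\tag{8}$$

### B. The CGCA Policy

Let $\mathcal U_0$ consist of the vectors $u\ge0$ with $u\le f(y)$ for some $y\in\mathcal Y$. Let $\mathcal U$ be the convex hull of $\mathcal U_0$ and the sets $\mathcal U_M$, where $M$ ranges over the powers of two up to $d\sqrt N$. A rational point of $\mathcal U$ is a rational convex combination of rational points of these polytopes. It is realized by dividing every file and every cache in the same proportions. The *Coded Gradient Caching Algorithm* (CGCA) performs gradient ascent directly on the utility vector.

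**Algorithm 1: Coded Gradient Caching Algorithm**

1. **Input:** the network, $N$, $C$, and a rational step $\eta$ within a factor two of $\sqrt{dIC/T}$.
2. **Initialize:** $u_1=0$.
3. **For** $t=1,\dots,T$:
   - Deploy a code with utility at least $u_t$, using MDS codes and Lemma 3.
   - Serve the request, and let $g_t$ be the unit vector of coordinate $(n_t,i_t)$.
   - Let $u_{t+1}$ be the Euclidean projection of $u_t+\eta g_t$ onto $\mathcal U$.

The iterates are rational, because $\mathcal U$ is a rational polytope. With auxiliary variables, the projection is a convex quadratic program of polynomial size. The deployed code, on the other hand, uses exponentially many chunks, as in [13].

### C. Performance of CGCA

**Definition 2.** For $\kappa\ge1$, a request sequence is *$(m,\kappa)$-balanced* if each location requests at most $m$ distinct files and, for all $n$ and $i$,
$$\nu^{n,i}\le\frac{\kappa T}{Im},\qquad\sum_i\nu^{n,i}\le\frac{\kappa T}N .$$

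Subject to these conditions, the files requested at each location and the order of the requests are arbitrary. The policy knows neither them nor $m$.

> **Theorem 3 (Square-Root Law).** *Consider a $(d,\Delta)$-regular 4-cycle-free network with $d\ge2$, and an $(m,\kappa)$-balanced sequence with $(\lambda_2^+/\Delta)^2\le m/N\le1$. Let*
> $$\Phi=\max\Big\{\mathrm{OPT}_{\rm MDS},\ T\min\big\{1,\ dC/\sqrt{Nm}\big\}\Big\}.$$
> *Then $\Phi/3\le\mathrm{OPT}_{\rm lin}\le15\kappa\,\Phi$, and CGCA collects utility at least*
> $$\frac\Phi3-2\sqrt{dICT}\ \ge\ \frac{\mathrm{OPT}_{\rm lin}}{45\kappa}-2\sqrt{dICT}.$$

*Proof:* By (8) and the inclusion $\mathcal U_0\subseteq\mathcal U$, some $u^*\in\mathcal U$ has total utility at least $\Phi/3$. Rational points are dense in $\mathcal U$, so $\mathrm{OPT}_{\rm lin}\ge\Phi/3$.

A location reaches $dC$ units of storage, so $\|u^*\|^2\le\|u^*\|_1\le dIC$. Projection does not increase the distance to $u^*$, and hence
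$$\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-2\eta\,g_t^\top(u^*-u_t)+\eta^2 .$$
Summing over $t$, as in [3], gives
$$\sum_tg_t^\top(u^*-u_t)\le\frac{dIC}{2\eta}+\frac{\eta T}2\le2\sqrt{dICT}.$$

It remains to bound $\mathrm{OPT}_{\rm lin}$ from above. If $dC\ge\sqrt{Nm}$, then $\mathrm{OPT}_{\rm lin}\le T=\Phi$. Otherwise, take any code and apply Theorem 1 with $\lambda=\lambda_2^+$, so that $b(\lambda)\le d\Delta$. Since $u^{n,i}\le1$, the middle term of (2) can be truncated at one. It is then at most $6f^{n,i}(y')$, where $y'=\min\{1,y/6\}\in\mathcal Y$.

Multiply (2) by $\nu^{n,i}$ and sum. We use Definition 2, (3), (4) with $\mathcal S=\mathcal J$, and $J/I=d/\Delta$, to obtain
$$\sum_{n,i}\nu^{n,i}u^{n,i}\le6\,\mathrm{OPT}_{\rm MDS}+\kappa TdC\Big(\frac{\rho\Delta}N+\frac9{\rho\Delta m}+\frac{3\lambda}{\Delta m}\Big).$$
With $\rho\Delta=3\sqrt{N/m}$, each term in parentheses is at most $3/\sqrt{Nm}$. The right side is thus at most $(6+9\kappa)\Phi\le15\kappa\Phi$. ∎

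When every cache sees all files equally often, the MDS hit ratio is $\min\{1,dC/N\}$. Theorem 3 then says that coding replaces the library size by the geometric mean of the global and the local library, and that no code of Lemma 1 does better by more than a constant factor.

## VII. The Random Network Case

Fix $d\ge2$ and $\Delta\ge\max\{d,3\}$, and draw a $(d,\Delta)$-regular network uniformly at random. "With high probability" refers to $J\to\infty$. We use two standard facts.

**(F1)** With high probability, the second singular value of the location–cache incidence matrix is at most $\sqrt{d-1}+\sqrt{\Delta-1}+o(1)$. See [22] for $d=2$ and [23] in general.

**(F2)** A fixed bipartite graph with $v$ vertices and $e$ edges has $O(J^{v-e})$ copies in expectation. This is the first-moment estimate in the configuration model [24].

We also color the locations greedily with $d\Delta$ colors, so that locations sharing a cache have different colors. This is possible because each location shares a cache with at most $d(\Delta-1)$ others. Let $c(i)$ denote the color of $i$.

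### A. The Coding Gain

> **Theorem 4 (Gain of Almost All Networks).** *If $N\ge d^2\Delta C$, then with high probability*
> $$\tfrac14\sqrt{\Delta/d}\ \le\ G\ \le\ \Gamma\ \le\ 16\sqrt{d\Delta}.$$

*Proof:* The matrix $A+\Delta\,\mathrm{Id}$ is the Gram matrix of the columns of the incidence matrix. By (F1),
$$\lambda_2\le d-2+2\sqrt{(d-1)(\Delta-1)}+o(1)\le3\sqrt{d\Delta}.$$
Theorem 2 then gives $\Gamma\le6+9\sqrt{d\Delta}+6\sqrt\Delta\le16\sqrt{d\Delta}$.

For the lower bound, discard the locations that lie on a 4-cycle. By (F2), $I'\ge3I/4$ locations remain with high probability. Assign to the colors disjoint lists of $m=dC$ files, which uses $N'=d\Delta m\le N$ files. Let each remaining location request every file of its color once.

No cache sees two requests for the same file, so $\mathrm{OPT}_{\rm MDS}\le JC$. By (8) and Lemmas 1 and 3,
$$\mathrm{OPT}_{\rm lin}\ge\frac{I'\,dC}{3\sqrt{d\Delta}}\ge\frac{JC}4\sqrt{\frac\Delta d}.\qquad∎$$

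If the requests are drawn independently and uniformly from those in this proof, every online MDS policy earns at most $JC/(I'm)$ per slot in expectation. Hence, for fixed $d$, the factor in Corollary 1 is order-optimal among all MDS policies on almost every network.

### B. The Limit of Shannon Inequalities

A converse based on Shannon inequalities uses only that the joint entropy of the files and the cache contents is a *polymatroid*, i.e., a monotone submodular set function that vanishes on the empty set. Such a converse cannot yield Theorem 4. The construction below follows Hrushovski's predimension method [25].

**Proposition 1.** *Let $C=2$ and $N=d\Delta$, and let each location $i$ request file $c(i)$ once. With high probability there is a polymatroid $\mathsf h$ on the caches and the files with these properties:*

*(i) the files are independent, have unit rank, and determine the caches;*

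*(ii) every cache has rank at most $C$;*

*(iii) $\mathsf h(\mathcal J_i\cup\{c(i)\})=\mathsf h(\mathcal J_i)$ for all $i$.*

*Hence Shannon inequalities on these variables cannot prove that the gain is below $\Delta/(2d)$.*

*Proof:* For a set $X$ of caches and files, let $X_{\mathcal J}$ be its caches, and call $X$ *small* if $|X_{\mathcal J}|\le2N$. Let $e(X)$ count the locations with $\mathcal J_i\cup\{c(i)\}\subseteq X$. The function $e$ is supermodular, so
$$\delta(X)=|X|+|X_{\mathcal J}|-e(X)$$
is submodular.

If $s$ caches contain the sets $\mathcal J_i$ of $s+1$ locations, they form a subgraph with $2s+1$ vertices and at least $2s+2$ edges. By (F2), with high probability this happens for no $s\le2N$. Then $\delta(X)\ge|X|$ for every small $X$. Define
$$\mathsf h(X)=\min\big(\{N\}\cup\{\delta(X'):\ X'\supseteq X,\ X'\text{ small}\}\big).$$

This function is monotone and vanishes on the empty set. If $\mathsf h(X)$ or $\mathsf h(Y)$ equals $N$, submodularity for the pair follows from monotonicity. Otherwise both minimizers have fewer than $N$ elements. Their union is then small, and submodularity follows from that of $\delta$.

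A set $X$ of files has $\mathsf h(X)=|X|$, and $\mathsf h\le N$ everywhere, which gives (i). For (ii), $\delta(\{j\})=2$. For (iii), adding $c(i)$ to a superset of $\mathcal J_i$ does not increase $\delta$. The polymatroid therefore serves all $I=J\Delta/d$ requests, while $\mathrm{OPT}_{\rm MDS}\le2J$. ∎

## VIII. Model Generality and Extensions

**Unequal Caches.** Let the capacities be $C_j>0$, and put $\beta=\max_jC_j/\min_jC_j$. The proof of Theorem 1 applies with $\max_jC_j$ in the bound on $q$, with $C_j$ in the bounds on $y^{\cdot,j}$ and in (6), and with $\sum_{j\in\mathcal S}C_j$ in place of $C|\mathcal S|$. Theorem 2 then holds with $\sqrt{\beta\,b(\lambda)/d}$ in the definition of $\Gamma$.

**Weighted and Dynamic Networks.** The placement $\hat y$ of Theorem 2 dominates the code on every request. The bound therefore persists under nonnegative utility weights that depend on the file, the location and the slot. Mobility is covered by treating each coverage set that occurs as a location.

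**Small Characteristic.** Our proof uses the positivity of a Hermitian form. The following example, built from the retrieval scheme of Woodruff and Yekhanin [26], shows that an assumption on the field is necessary.

**Proposition 2.** *There is a sequence of networks with two caches per location and $\Gamma=O(N^{1/2})$ on which a linear code in characteristic two has utility $\Omega(N^{2/3})\cdot\mathrm{OPT}_{\rm MDS}$ for some request sequence.*

*Proof:* Let $s$ be large, $N=\binom{s+2}3$ and $C=s+1$. We need points $z_1,\dots,z_N\in\mathbb F^s$ with two properties: any $s$ of them are independent, and a cubic form in $s$ variables can take arbitrary values on them. Together these conditions say that a nonzero polynomial of degree at most $s\binom Ns+3N$ does not vanish. They can thus be met over a field $\mathbb F$ of characteristic two and size $k$, with $\log k=O(s\log s)$.

Let the caches be the points of $\mathbb F^s$, so that $\log J=o(N)$. Each pair $\{a,a+\tau z_n\}$ with $\tau\ne0$ becomes a location of type $n$, independently with probability $1/(k-1)$. The additive characters diagonalize $\mathbb EA$. For the character indexed by $\xi\in\mathbb F^s$, type $n$ contributes $1$ to the eigenvalue if $\xi\cdot z_n=0$, and $-1/(k-1)$ otherwise. So one eigenvalue is $N$, and the others are at most $s-1$.

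By [27, Corollary 3.12 and Remark 3.13], a symmetric $J\times J$ matrix with independent centered entries bounded by one, and with total variance at most $N$ in each row, has norm $O(\sqrt N+\sqrt{\log J})$ with probability $1-o(1)$. Applied to $A-\mathbb EA$, this gives $\lambda_1=O(N)$ and $\lambda_2^+=O(\sqrt N)$. Hence $\Gamma=O(\sqrt N)$.

Call a location *isolated* if it shares no cache with another of its type. Given that it is present, this has probability $(1-\frac1{k-1})^{2(k-2)}\ge e^{-2}$. The number of isolated locations is at most $JN/2$ and has mean at least $e^{-2}JN/2$. With constant probability it is therefore at least $JN/30$. Fix a network with this property and the spectral one. Let every isolated location request the file of its type once, so that $\mathrm{OPT}_{\rm MDS}\le JC$.

Let $g$ be the cubic form with $g(z_n)=W_n$ for all $n$. Cache $a$ stores $g(a)$ and the $s$ partial derivatives of $g$ at $a$. A location $\{a,a+\tau z_n\}$ then knows the value and the derivative of $\omega\mapsto g(a+\omega z_n)$ at $0$ and at $\tau$. These determine this polynomial of degree at most three, whose cubic coefficient is $W_n$. All requests are hits, and the gain is at least $N/(30C)=\Omega(N^{2/3})$. ∎

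## IX. Conclusions

A no-regret guarantee is only as strong as its benchmark. We bounded the distance between the MDS benchmark of online caching and the best linear code in characteristic zero by the spectrum of the network. For almost all regular networks with a fixed number of caches per location, a large library and long files, this distance is of order $\sqrt\Delta$, which Shannon inequalities cannot show. On good regular expanders without 4-cycles and with balanced requests, a policy that combines MDS codes with stored multicast messages is within a constant factor of every such code.

Several questions remain. The most important is whether the bound holds on random networks for codes in small characteristic and for nonlinear codes. By Proposition 2, a proof must use more than the spectrum. Others are the exact dependence on $d$, and the gain that survives when files are short and cache updates are charged.
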